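# Mediation Analysis with Three or More Mediators Missing Not at Random: Identification without Completeness

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the missingness of a mediator depends on both its own value and the outcome, existing identification results need a parametric model or a completeness-type condition. We show that, for a binary outcome, the independence of parallel mediators can take their place. If no two mediators determine the risk, the outcome regression is nonparametrically identified. The mediators may have arbitrary state spaces, and each response probability may be any positive function of its mediator, the outcome, the treatment and the covariates. No rank, smoothness or genericity condition is imposed. The result fails for two mediators and for outcomes with three levels. We derive the sharp identified set of the natural direct and indirect effects, and show that it is a single point in common settings where completeness fails. Under uniform versions of the conditions, recovering the regression is also well posed. It can be estimated at the complete-data minimax rate with no smoothness of the response probabilities, even when these probabilities are not identified.

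## 1. Introduction

Mediation analysis asks how much of a treatment effect passes through given intermediate variables. Natural direct and indirect effects answer this question in the counterfactual framework (Pearl, 2001; Imai, Keele and Yamamoto, 2010). For several mediators with no causal ordering, Taguri, Featherstone and Cheng (2018) split the indirect effect into mediator-specific parts and an interaction. The cross-world assumption behind this split makes the mediators independent given treatment and covariates.

Mediators are often missing not at random (MNAR). A variable that affects its own missingness is called self-censoring, and such a variable prevents identification from the graph alone (Nabi, Bhattacharya and Shpitser, 2020). The usual remedy is a shadow variable with a completeness condition (D'Haultfœuille, 2010). Zuo et al. (2025) use the outcome as the shadow variable for a mediator, so they exclude the outcome from that mediator's missingness. The same exclusion lets Zuo and Yang (2026) identify conditional effects with self-censoring covariates. Li et al. (2023) let self-censoring variables serve as shadow variables for one another, again under completeness. For a single functional, completeness can be weakened to a range condition on the same integral operator (Li, Miao and Tchetgen Tchetgen, 2023; Díaz, 2026).

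The closest work is Jin et al. (2026), who study two parallel mediators under four MNAR mechanisms. Their Mechanism 4 contains the other three and lets missingness depend on the mediator, outcome, treatment and covariates. They identify it for binary variables, under a main-effects logistic response model and a uniqueness condition on the roots of quadratic equations.

Their application shows what is at stake. The outcome, kidney impairment, is binary, and it may affect attendance at an examination. The mediators, blood pressure and white cell count, are continuous. With a binary outcome, all four of their MNAR theorems require binary mediators, and both measurements are dichotomized. Completeness is also restrictive here. If the risk is additive in the mediators, the condition of Li et al. (2023) fails for every mediator with more than two values. If the risk is log-additive, it fails even for binary mediators.

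This paper draws identification from the independence of the mediators, which the causal model has already assumed. Independence has been used before to correct for selection. Chatterjee and Carroll (2005) use it in logistic models for case-control data, and Evans and Didelez (2015) obtain generic identification in discrete models. Here the unknown selection weights are infinite dimensional, and the conclusion holds at every law that meets an explicit condition. Our main theorem says that two laws with the same observed data can disagree on the risk given a single mediator for at most two of the mediators. The outcome regression is therefore identified whenever no two mediators determine it. The contrast between two and three variables recalls the mixture theorem of Hall and Zhou (2003), although the model and the proof are different.

Section 2 gives the causal assumptions, and Section 3 the missingness mechanism and the identifying equations. Section 4 contains the identification results and their limits. Section 5 treats estimation, and Section 6 is a discussion. All proofs are in the Supplementary Materials that follow it.

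## 2. Notation and assumptions

Let $T$ be a binary treatment, $X$ the baseline covariates and $Y$ a binary outcome, all fully observed. The mediators $M=(M_1,\dots,M_d)$, $d\ge2$, take values in arbitrary standard Borel spaces. In particular, $M_i$ may be a vector with dependent components. Let $R_i=1$ if $M_i$ is observed and $R_i=0$ otherwise. For $S\subseteq[d]=\{1,\dots,d\}$, write $M_S=(M_i)_{i\in S}$, and let $-S$ denote the complement of $S$.

The potential mediators $M_i(t)$ and potential outcomes $Y(t,m)$ satisfy consistency and composition. We use the assumptions of Jin et al. (2026), stated for $d$ mediators and with overlap made explicit.

**Assumption 1 (Ignorable Treatment).** $T\perp\!\!\!\perp Y(t,m)\mid X$ and $T\perp\!\!\!\perp M(t)\mid X$ for all $t,m$.

**Assumption 2 (Ignorable Mediators).** $M(t)\perp\!\!\!\perp Y(t,m)\mid (T=t,X)$ for all $t,m$.

**Assumption 3 (Cross-World Independence).** Given $X$, the variables $Y(t,m),M_1(t_1),\dots,M_d(t_d)$ are mutually independent, for all $t,t_1,\dots,t_d,m$.

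**Assumption 4 (Overlap).** $0<P(T=1\mid X)<1$, and the laws of $M_i$ given $(T=0,X)$ and $(T=1,X)$ have the same null sets.

We condition on $X=x$ throughout. Population effects follow by averaging over the observed law of $X$. Let $p_i^t$ be the law of $M_i$ given $T=t$. By Assumptions 1 and 3, $M_S$ has law $p_S^t=\bigotimes_{i\in S}p_i^t$ in arm $t$. Define
$$
\mu_S^t(m_S)=P(Y=1\mid M_S=m_S,T=t),\qquad \mu_i^t=\mu^t_{\{i\}},\qquad \mu^t=\mu^t_{[d]} .
$$
We call $\mu^t$ the outcome regression, or the risk. Independence gives $\mu_S^t=\int\mu^t\,dp^t_{-S}$, so the mediation formula reads
$$
\psi_A:=E[Y\{1,M_A(0),M_{-A}(1)\}]=\int\mu_A^1\,dp_A^0,\qquad A\subseteq[d].\tag{2.1}
$$
The natural direct effect, the total indirect effect and the indirect effect through $M_i$ are
$$
\mathrm{NDE}=\psi_{[d]}-E(Y\mid T=0),\qquad \mathrm{NIE}=\psi_\emptyset-\psi_{[d]},\qquad \mathrm{NIE}_{M_i}=\psi_{-i}-\psi_{[d]} .
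$$
The mediated interaction is $\mathrm{MI}=\mathrm{NIE}-\sum_i\mathrm{NIE}_{M_i}$. When working within one arm, we drop $t$ from the notation.

## 3. Missing data mechanism

We keep the numbering of Jin et al. (2026).

**Mechanism 4.** Given $(M,Y,T,X)$, the indicators $R_1,\dots,R_d$ are independent, and $P(R_i=1\mid M,Y,T,X)$ is a strictly positive function of $(M_i,Y,T,X)$.

Within a stratum of $(T,X)$, write this function as $\pi_i(m_i,y)$. Call a full-data law *admissible* if its mediators are independent and it follows Mechanism 4. Two admissible laws are *equivalent* if they give the same observed-data law. A quantity is *identified* at $P$ if it takes one value over all laws equivalent to $P$. The further conditions in our theorems concern only the true law $P$. They are never imposed on its competitors.

The observed data determine the measures
$$
F_S(dm_S,y)=P(M_S\in dm_S,\,Y=y,\,R_i=1\text{ for all }i\in S)=P(dm_S,y)\prod_{i\in S}\pi_i(m_i,y).\tag{3.1}
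$$
Suppose that $0<\mu_i<1$ almost surely for every $i$. For nonempty $S$, let $\Lambda_S(\cdot,y)$ be the density of $F_S(\cdot,y)$ with respect to $\bigotimes_{i\in S}F_i(\cdot,y)$. The response probabilities and the mediator laws both cancel from this observable ratio:
$$
\Lambda_S(\cdot,1)=\frac{\mu_S}{\prod_{i\in S}\mu_i},\qquad
\Lambda_S(\cdot,0)=\frac{1-\mu_S}{\prod_{i\in S}(1-\mu_i)} .\tag{3.2}
$$
Hence $(\mu_1,\dots,\mu_d)$ solves the following system in unknown measurable functions $u_i(m_i)\in(0,1)$:
$$
\Lambda_S(\cdot,1)\prod_{i\in S}u_i+\Lambda_S(\cdot,0)\prod_{i\in S}(1-u_i)=1\quad\text{almost surely, for all }|S|\ge2.\tag{3.3}
$$
The question is whether this nonlinear system has other solutions.

## 4. Identifiability under MNAR mechanism 4

### 4.1 Identifiability of the outcome regression

**Theorem 1.** *Let $P$ be admissible, with $0<\mu_i<1$ almost surely for every $i$.*

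*(a) Every solution $u$ of (3.3) has $u_i=\mu_i$ almost surely for all but at most two indices $i$.*

*(b) Suppose that the following also holds.*

> **Relevance condition:** $\operatorname{var}\{\mu(M)\mid M_i,M_j\}>0$ *almost surely, for all $i\ne j$.*

*Then every solution $u$ of (3.3) gives*
$$
\mu=\Lambda_{[d]}(\cdot,1)\prod_{i=1}^d u_i .
$$
*Moreover, all the regressions $\mu_S$ and all the ratios $\pi_i(\cdot,1)/\pi_i(\cdot,0)$ are identified.*

**Remark 1.** Relevance says that no two mediators determine the risk, so it requires $d\ge3$. It holds if three of the mediators are real valued and nondegenerate and the risk is strictly monotone in each of them. Every linear, log-linear, logistic or probit main-effects regression with three nonzero slopes qualifies. Completeness, in contrast, requires $M_{-i}$ to detect every function of $M_i$ at each level of $Y$. That is impossible when, for example, one mediator is continuous and the others are binary.

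**Remark 2.** Mechanism 2 of Jin et al. (2026) is the case $\pi_i(\cdot,1)=\pi_i(\cdot,0)$. Under relevance, the observed-data law therefore decides whether missingness depends on the outcome.

### 4.2 Identifiability of the natural effects

Under Theorem 1(b), the following convex set is determined by the observed data. Let $\mathcal Q_i$ consist of the probability measures $q\ll F_i(\cdot,1)$ such that
$$
\int\mu(m_i,m_{-i})\,q(dm_i)=\mu_{-i}(m_{-i})\ \text{ a.s.},\qquad
q\ge\frac{F_i(\cdot,1)}{\mu_i},\qquad q\ge\frac{F_i(\cdot,0)}{1-\mu_i}.\tag{4.1}
$$

**Theorem 2.** *Suppose that Assumptions 1–4 hold, and that the conditions of Theorem 1(b) hold in both arms. The sharp identified set of $(p_1^t,\dots,p_d^t)$ is $\mathcal Q_1^t\times\dots\times\mathcal Q_d^t$. The sharp joint identified set of $(\psi_A)_{A\subseteq[d]}$ is*
$$
\Big\{\Big(\int\mu_A^1\,d\textstyle\bigotimes_{i\in A}q_i\Big)_{A\subseteq[d]}:\ q_i\in\mathcal Q_i^0\text{ for all }i\Big\}.
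$$

All laws in this set share the ratios $\pi_i(\cdot,1)/\pi_i(\cdot,0)$. Thus, if missingness is in fact independent of the outcome given the mediators, assuming so does not narrow the bounds.

**Theorem 3.** *Under the conditions of Theorem 2, every $\psi_A$ is identified if one of the following holds. The real-valued scores $f_i$ are unknown.*

1. **No treatment–mediator interaction:** *$\mu^1=a+b\mu^0$ for some constants $a,b$. This includes a constant risk difference and a constant risk ratio.*
2. **Multilinear risks:** *$\mu^0$ and $\mu^1$ are polynomials in bounded scores $f_1(M_1),\dots,f_d(M_d)$, of degree at most one in each score, and $\mu^0$ depends on every mediator.*
3. **Additive index under control:** *$\mu^0=H\{\sum_if_i(M_i)\}$, where $H$ is the logistic or normal distribution function and each $f_i(M_i)$ has a continuous distribution, and $\mu^1$ is any function of the scores.*

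*Consequently, NDE, NIE, every $\mathrm{NIE}_{M_i}$ and MI are identified.*

In each case completeness can fail and the mediator laws can be unidentified. In case 2, for instance, the equation in (4.1) fixes only the mean of $f_i(M_i)$.

### 4.3 Identifiability with binary mediators

For binary mediators, relevance can be weakened and the answer is exact.

**Theorem 4.** *Let $P$ be admissible, with nondegenerate binary mediators, $0<\mu<1$ and $\pi_i<1$. Suppose that $\mu$ depends on each of its arguments.*

*(a) If $d\ge3$, the joint law of $(M,Y)$ is identified.*

*(b) If $d=2$, it is identified if and only if $M_1$ and $M_2$ are dependent given $Y=y$ for both $y=0$ and $y=1$.*

Part (b) covers the setting of Theorem 5 of Jin et al. (2026) without their logistic model. Its sufficiency half also follows from Li et al. (2023), with $Y$ treated as a covariate. Part (a) shows that a third mediator removes every exception.

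### 4.4 Limits of identifiability

**Theorem 5.** *Let $P$ be admissible, with every $\pi_i$ bounded away from one.*

*(a) Let $d=2$ and $\mu=f_1(m_1)f_2(m_2)$, with both factors positive and nonconstant and with $\mu$ bounded away from zero and one. Then $\mu$ is not identified. If this holds in the control arm and $\mu^1=\mu^0$, the NDE is not identified either.*

*(b) Let $d$ be arbitrary and let $Y$ have any finite number of levels. Suppose that, for some level $y_0$ and at two atoms of $M_1$, the probability $P(Y=y_0\mid M)$ lies in $(0,1)$ and does not depend on $M_{-1}$. Then $P(Y\mid M)$ is not identified.*

Part (a) shows that two mediators are not enough, even if the risk is strictly monotone in both. For binary $Y$, part (b) shows that general mediators must do more than affect the risk somewhere.

Part (b) also rules out the direct analogue of Theorem 1(b) for three outcome levels. Take $M_1$ binary and
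$$
P(Y=0\mid M)=1-\alpha(M_1),\qquad P(Y=2\mid M)=\alpha(M_1)\gamma(M_{-1}),
$$
with $\alpha,\gamma\in(0,1)$ strictly monotone in each argument. Every mediator changes the outcome law at every configuration of the others, yet that law is not identified for any $d$.

## 5. Estimation

Shadow-variable methods solve integral equations of the first kind, which are generally ill posed. The system (3.3) behaves better.

Work within one stratum and fix $\varepsilon>0$. Let $\lambda_i$ be known probability measures with $\varepsilon\le dp_i/d\lambda_i\le1/\varepsilon$, and let $\|\cdot\|$ be the norm of $L^2(\bigotimes_i\lambda_i)$. Given estimates $\hat\Lambda_S$ for $|S|\ge2$, define
$$
\hat L(u)=\sum_{|S|\ge2}\Big\|\hat\Lambda_S(\cdot,1)\prod_{i\in S}u_i+\hat\Lambda_S(\cdot,0)\prod_{i\in S}(1-u_i)-1\Big\| .
$$
Let $\hat u$ minimize $\hat L$, up to a tolerance $\delta$, over all measurable $u$ with $\varepsilon\le u_i\le1-\varepsilon$. Set $\hat\mu=\hat\Lambda_{[d]}(\cdot,1)\prod_i\hat u_i$. This step uses no smoothing or penalty.

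**Theorem 6.** *Let $P$ be admissible with $d\ge3$, and suppose that the following conditions hold.*

1. **Boundedness condition:** $\varepsilon\le\mu\le1-\varepsilon$.
2. **Uniform relevance conditions:** *$\operatorname{var}(\mu\mid M_{-i})\ge\varepsilon$ almost surely and $\operatorname{var}(\mu_i)\ge\varepsilon$, for every $i$.*

*There is a constant $C$, depending only on $\varepsilon$ and the law of $(M,Y)$, such that for any estimates $\hat\Lambda_S$,*
$$
\|\hat\mu-\mu\|+\sum_i\|\hat u_i-\mu_i\|\le C\Big\{\delta+\sum_{|S|\ge2}\sum_{y=0}^1\|\hat\Lambda_S(\cdot,y)-\Lambda_S(\cdot,y)\|\Big\}.
$$

Now let $M_i\in[0,1]^{k_i}$, let $k=\sum_ik_i$, and let $\lambda_i$ be Lebesgue measure. Let $\mathcal P$ be the class of laws satisfying the density bounds above and the conditions of Theorem 6, for which $\pi_i\ge\varepsilon$ and $\mu$ extends to a function on $\mathbb R^k$ with $\beta$-Hölder norm at most $B$. The mediator densities and the $\pi_i$ need only be measurable.

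**Theorem 7.** *From $n$ independent incomplete records one can construct $\hat\Lambda_S$ such that, with $\delta=1/n$,*
$$
\sup_{P\in\mathcal P}E\|\hat\mu-\mu\|^2\le C\,n^{-2\beta/(2\beta+k)} .
$$
*If $\varepsilon<1/(48d^2)$ and $B$ is large enough, no estimator has a better rate over $\mathcal P$, even with no missing data.*

This is the complete-data rate of Stone (1982). Breunig and Haan (2021) also reach complete-data rates with selectively missing covariates, using an instrument. Here every fully observed variable may enter every response probability.

**Remark 3.** Theorem 6 is deterministic, so it also bounds the effect of misspecification. If the joint density of the mediators is multiplied by a factor within $1\pm\eta$, every $\Lambda_S$ changes by $O(\eta)$. The resulting error in $\hat\mu$ is then $O(\eta)$.

## 6. Discussion

The independence of parallel mediators is usually assumed in order to separate their effects. With a binary outcome and three relevant mediators, it also reveals how missingness depends on the outcome. The outcome regression is then identified, and the remaining ambiguity is described exactly by the linear constraints (4.1).

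The results have limits. Conditional independence of the mediators and of the response indicators are substantive assumptions. Relevance identifies the regression, but the natural effects may be only partially identified outside the cases in Theorems 3 and 4. The constant in Theorem 6 comes from a compactness argument and may be large when a mediator has a weak effect. Theorem 7 concerns the regression within a stratum of $(T,X)$. We have not studied the computation of $\hat u$, its finite-sample behaviour, or root-$n$ inference for the effects.

## Supplementary Materials

### S1. Two lemmas

The first lemma is a form of the shadow-variable equation of Li et al. (2023). It holds for any finite number of outcome levels.

**Lemma 1.** *The laws equivalent to an admissible $P$ are exactly those of the following form. The law of $(M,Y)$ is $dQ=\prod_ig_i(M_i,Y)\,dP$ and the response probabilities are $\pi_i/g_i$, where*
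$$
g_i\ge\pi_i,\qquad E_P(g_i\mid M_{-i},Y)=1,
$$
*and the mediators are independent under $Q$.*

*Proof.* By inclusion–exclusion, the measures $F_S$, $S\subseteq[d]$, determine the observed-data law. Let $Q$ be admissible with response probabilities $\pi_i'$, and put $g_i=\pi_i/\pi_i'\ge\pi_i$. By (3.1), $Q$ is equivalent to $P$ if and only if
$$
Q(dm_S,y)=P(dm_S,y)\prod_{i\in S}g_i(m_i,y)\quad\text{for all }S.
$$
Comparing $S=[d]$ with $S=[d]\setminus\{i\}$ gives $E_P(g_i\mid M_{-i},Y)=1$. Conversely, these equations imply $E_P(g_i\mid M_S,Y)=1$ for $i\notin S$. The display for every $S$ then follows from the case $S=[d]$ by integrating out one mediator at a time. ∎

The second lemma is the core of the paper. Below, $\rho_S$, $w_S$ and $s_S$ denote products over $i\in S$, while $\mu_S$ remains a conditional mean.

**Lemma 2.** *Let the mediators be independent, with $0<\mu_i<1$ almost surely. Let $\rho_i(m_i)>0$ be measurable, and put $w_i=1+\mu_i(\rho_i-1)$. Suppose that*
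$$
\mu_S(\rho_S-1)=w_S-1\quad\text{almost surely, for all }S\subseteq[d].\tag{S1}
$$
*Then $\rho_i=1$ almost surely for all but at most two indices $i$.*

*Proof.* Suppose that none of $\rho_1,\rho_2,\rho_3$ is almost surely one. Add a point $*$ to the state space of each mediator, set $\rho_i(*)=w_i(*)=1$, and let $\sigma_i=p_i-\delta_*$. For $\zeta>0$ and $i\le3$, define the Stieltjes transforms
$$
N_i(\zeta)=\int\frac{w_i}{\rho_i+\zeta}\,d\sigma_i,\qquad D_i(\zeta)=\int\frac{1}{\rho_i+\zeta}\,d\sigma_i .
$$
Since $0<w_i\le\max(1,\rho_i)$, both are finite and real analytic.

Neither vanishes identically. Indeed, the derivatives of $N_i$ at $\zeta=1$ give all moments of the image of the finite signed measure $w_i(1+\rho_i)^{-1}\sigma_i$ under the bounded map $(1+\rho_i)^{-1}$. This image has positive mass away from $1/2$, so some moment is nonzero. The same argument applies to $D_i$.

Thus $\omega_i=N_i/D_i$ is a nonzero meromorphic function on $(0,\infty)$. Ratios of this kind are familiar from rational interpolation with Loewner matrices (Antoulas and Anderson, 1986).

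*Step 1: a functional equation.* Let $\{i,j,l\}=\{1,2,3\}$. Either take $K=\emptyset$ and $(a,b)=(1,1)$, or take $K=\{l\}$, fix $m_l$, and put $(a,b)=(\rho_l(m_l),w_l(m_l))$. On the enlarged spaces define $G(m_i,m_j)=\mu_{S\cup K}$, where $S$ contains those of $i,j$ whose coordinate is not $*$. By independence,
$$
\int G\,d\sigma_i=0\ \text{ for every }m_j,\qquad\int G\,d\sigma_j=0\ \text{ for every }m_i.\tag{S2}
$$
By (S1) and Fubini's theorem, for almost every $m_l$,
$$
G\cdot(a\rho_i\rho_j-1)=b\,w_iw_j-1\qquad|\sigma_i|\otimes|\sigma_j|\text{-almost everywhere}.\tag{S3}
$$
Put $\zeta'=1/(a\zeta)$. Then
$$
\frac{a\rho_i\rho_j-1}{(\rho_i+\zeta)(\rho_j+\zeta')}=a\Big(1-\frac{\zeta}{\rho_i+\zeta}-\frac{\zeta'}{\rho_j+\zeta'}\Big),
$$
which is a function of $m_i$ plus a function of $m_j$. Divide (S3) by $(\rho_i+\zeta)(\rho_j+\zeta')$ and integrate against $\sigma_i\otimes\sigma_j$. All integrands are bounded, and the left side vanishes by (S2). Hence $bN_i(\zeta)N_j(\zeta')=D_i(\zeta)D_j(\zeta')$, that is,
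$$
b\,\omega_i(\zeta)\,\omega_j\{1/(a\zeta)\}=1 .
$$
Take $(i,j,l)=(1,3,2)$ and $(2,3,1)$ with $K=\emptyset$ to get $\omega_1=\omega_2$. By symmetry all three functions equal one function $\omega$, and $\omega(\zeta)\omega(1/\zeta)=1$. Taking $K=\{3\}$ now gives, for almost every $m_3$,
$$
\omega(\rho_3\zeta)=w_3\,\omega(\zeta)\quad\text{identically in }\zeta.\tag{S4}
$$

*Step 2: $w_3$ is a power of $\rho_3$.* Choose a value $(a_0,b_0)$ of $(\rho_3,w_3)$ that satisfies (S4) and has $a_0\ne1$ and $0<\mu_3<1$. Then $b_0$ lies strictly between $1$ and $a_0$, so $b_0=a_0^\theta$ for some $\theta\in(0,1)$. The function $\kappa(v)=e^{-\theta v}\omega(e^v)$ therefore has period $\log a_0$.

Write $\xi=\log\rho_3$. By (S4), $\kappa(v+\xi)=w_3\rho_3^{-\theta}\kappa(v)$. The integral of $\arctan(c|\kappa|)$ over one period is strictly increasing in $c>0$, and it is unchanged by translating $\kappa$. Hence $w_3=\rho_3^\theta$ almost surely. It follows that $\xi$ lies almost surely in the group $\Gamma$ of periods of $\kappa$, which is a closed nontrivial subgroup of $\mathbb R$.

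*Step 3: a maximum principle.* Choose $v_0$ such that $c=\kappa(-v_0)$ is finite. For $v\in v_0+\Gamma$ and $\zeta=e^{-v}$ we have $N_3(\zeta)=c\zeta^\theta D_3(\zeta)$, or
$$
E\,\frac{\rho_3^\theta-c\zeta^\theta}{\rho_3+\zeta}=\frac{1-c\zeta^\theta}{1+\zeta}.
$$
Multiplying by $\zeta^{1-\theta}$ gives
$$
E\,\varphi(v+\xi)=\varphi(v)\quad\text{for all }v\in v_0+\Gamma,\qquad\text{where }\varphi(v)=\frac{e^{\theta v}-c}{e^v+1}.\tag{S5}
$$
This is an equation of the type studied by Choquet and Deny (1960), and here a direct argument suffices. The function $\varphi$ tends to $0$ at $+\infty$ and to $-c$ at $-\infty$. Because $0<\theta<1$, we have $\varphi>0$ near $+\infty$, and $\varphi+c=(e^{\theta v}+ce^v)/(e^v+1)>0$ near $-\infty$.

The set $v_0+\Gamma$ is closed and unbounded in both directions. So the supremum of $\varphi$ on it exceeds both limits and is attained. Let $\gamma\ne0$ be in the support of $\xi$. If $v$ is a maximizer, (S5) and continuity show that $v+\gamma$ is one too. Then $v+n\gamma$ is a maximizer for every $n\ge1$, which contradicts the limits. ∎

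### S2. Proof of Theorem 1

Given functions $u_i$ with values in $(0,1)$, put
$$
\rho_i=\frac{u_i(1-\mu_i)}{(1-u_i)\mu_i},\qquad w_i=\frac{1-\mu_i}{1-u_i}=1+\mu_i(\rho_i-1).\tag{S6}
$$
Then $u_i/\mu_i=\rho_i/w_i$. By (3.2), the left side of (3.3) equals
$$
(\mu_S\rho_S+1-\mu_S)/w_S.\tag{S7}
$$
Thus (3.3) is equivalent to (S1), whose cases $|S|\le1$ hold automatically. Part (a) follows from Lemma 2.

For (b), choose $i\ne j$ such that $\rho_l=w_l=1$ for all other $l$. Equation (S1) with $S=[d]$ becomes $\mu(\rho_i\rho_j-1)=w_iw_j-1$. Taking conditional variances gives
$$
(\rho_i\rho_j-1)^2\operatorname{var}(\mu\mid M_i,M_j)=0 .
$$
By relevance, $\rho_i\rho_j=1$ and so $w_iw_j=1$. Hence $\Lambda_{[d]}(\cdot,1)\prod_lu_l=\mu\rho_{[d]}/w_{[d]}=\mu$.

Since $M_i$ and $M_j$ are independent, $\rho_i,\rho_j,w_i,w_j$ are all constant. From $w_l-1=\mu_l(\rho_l-1)$ we conclude:
$$
\text{for every }l,\text{ either }u_l=\mu_l,\text{ or }u_l\text{ and }\mu_l\text{ are both constant.}\tag{S8}
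$$

Now let $Q$ be equivalent to $P$, with regressions $\nu_S$. By Lemma 1, the two laws of $(M,Y)$ have the same null sets, so $0<\nu_l<1$. They also have the same $\Lambda_S$, so $(\nu_1,\dots,\nu_d)$ solves (3.3). If $\nu_l$ and $\mu_l$ are both constant, both equal the observed probability $P(Y=1)$. Thus (S8) gives $\nu_l=\mu_l$ for all $l$, and (3.2) gives $\nu_S=\mu_S$ for all $S$. Finally,
$$
\frac{\pi_l(\cdot,1)}{\pi_l(\cdot,0)}=\frac{1-\mu_l}{\mu_l}\,\frac{dF_l(\cdot,1)}{dF_l(\cdot,0)},
$$
so these ratios are identified. ∎

### S3. Proofs of Theorems 2 and 3

*Theorem 2.* Let $Q$ be as in Lemma 1. Theorem 1 gives $g_i(\cdot,1)=g_i(\cdot,0)$, so $g_i=dq_i/dp_i$, where $q_i$ is the law of $M_i$ under $Q$.

For any density $g_i=dq_i/dp_i$, independence gives $E(g_i\mid M_{-i})=1$. As $Y$ is binary, $E(g_i\mid M_{-i},Y)=1$ is then equivalent to $E(g_iY\mid M_{-i})=\mu_{-i}$. This is the equation in (4.1). The inequalities in (4.1) say that $g_i\ge\pi_i(\cdot,y)$ for both $y$. Weights of this form preserve the independence of the mediators. Lemma 1 therefore shows that the possible mediator laws are exactly $\prod_i\mathcal Q_i$.

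Each $\mu_A^1$ is identified, so (2.1) gives the stated set. Every point of it arises from a model satisfying Assumptions 1–4. To see this, draw $T$, all the $M_i(t)\sim q_i^t$, and a uniform variable $U$ independently, and set $Y(t,m)=1\{U\le\mu^t(m)\}$. ∎

*Theorem 3.* It suffices to show that, for each $i$ and $q_i\in\mathcal Q_i^0$,
$$
\int\mu^1\,d(q_i-p_i^0)=0\quad\text{for almost every }m_{-i}.\tag{S9}
$$
Indeed, $q_j$, $p_j^0$ and $p_j^1$ have the same null sets for every $j$. So (S9) lets us replace $q_i$ by $p_i^0$ in Theorem 2, one coordinate at a time. By (4.1), (S9) holds with $\mu^0$ in place of $\mu^1$, and $q_i-p_i^0$ has total mass zero. This settles case 1.

In case 2, write $\mu^t=a^t(m_{-i})+b^t(m_{-i})f_i(m_i)$. Since $b^0\ne0$ with positive probability, $\int f_i\,d(q_i-p_i^0)=0$, and (S9) follows.

In case 3, let $\tau$ be the image of $q_i-p_i^0$ under $f_i$. The function $v\mapsto\int H(z+v)\,\tau(dz)$ is real analytic, because $H$ is bounded and analytic in a strip around the real line. It vanishes almost surely at $v=\sum_{j\ne i}f_j(M_j)$, which has a continuous distribution. It therefore has uncountably many zeros and vanishes identically. Differentiate in $v$ and take Fourier transforms. The characteristic function of $H$ has no zeros, so $\tau=0$. This gives (S9). ∎

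### S4. Proofs of Theorems 4 and 5

*Theorem 4.* Let $Q$ be as in Lemma 1, and let $J=\{i:g_i\not\equiv1\}$. The functions in (S6) with $u_i=Q(Y=1\mid M_i)$ are $\rho_i=g_i(\cdot,1)/g_i(\cdot,0)$, and they satisfy (S1).

Suppose that $g_i(\cdot,y)\not\equiv1$. Since $E(g_i\mid M_{-i},Y=y)=1$, one of its two values exceeds one and the other is below one. The same equation forces $P(M_i=1\mid M_{-i},Y=y)$ to be constant, so
$$
M_i\perp\!\!\!\perp M_{-i}\mid Y=y.\tag{S10}
$$
This proves sufficiency in (b). For necessity, (S10) with $d=2$ means that $P(Y=y\mid M)$ factorizes, and Theorem 5(a) applies after relabelling $Y$ if needed.

For (a), we first show that (S10) cannot hold for both $y$. If it did, then with $m_i$ as the first argument we would have $\mu(1,\cdot)=c\mu(0,\cdot)$ and $1-\mu(1,\cdot)=c'\{1-\mu(0,\cdot)\}$ for constants $c,c'$. Hence $(c'-c)\mu(0,\cdot)=c'-1$. Either $c=c'=1$ and $\mu$ ignores $m_i$, or $\mu$ depends on $m_i$ alone. Both are excluded. So for $i\in J$, exactly one of $g_i(\cdot,0)$ and $g_i(\cdot,1)$ differs from one, and $\rho_i$ takes one value above one and one below.

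By Lemma 2, $|J|\le2$. Suppose that $i\in J$. Since $\rho_i$ is never one, (S1) gives $\mu_{\{i\}\cup(-J)}=\mu_i$. If $J=\{i\}$, this says that $\mu=\mu_i$, which is excluded.

If $J=\{i,j\}$, fix $m_{-J}$ and view $\mu$ as a $2\times2$ table with rows indexed by $m_i$. Its $p_j$-weighted row means are $\mu_i$. Each row has one cell in which $\rho_i$ and $\rho_j$ lie on the same side of one, and there (S1) gives $\mu=(w_iw_j-1)/(\rho_i\rho_j-1)$. These facts determine the table without reference to $m_{-J}$. So $\mu$ ignores $m_{-J}$, which is excluded when $d\ge3$. Hence $J=\emptyset$ and $Q=P$. ∎

*Theorem 5(a).* Let $\bar\mu=P(Y=1)$. Let $\tau_i$ and $\tau_i+\Delta_i$ be the laws of $M_i$ given $Y=0$ and $Y=1$, so that $p_i=\tau_i+\bar\mu\Delta_i$. The mediators are independent both marginally and given $Y=1$. Therefore
$$
P(\cdot,1)=\bar\mu\,(\tau_1+\Delta_1)\otimes(\tau_2+\Delta_2),\qquad
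P(\cdot,0)=(1-\bar\mu)(\tau_1\otimes\tau_2-\bar\mu\,\Delta_1\otimes\Delta_2).
$$
Define $Q$ by replacing $(\Delta_1,\Delta_2)$ with $(c\Delta_1,\Delta_2/c)$. A similar rescaling underlies the bivariate nonidentifiability in Hall and Zhou (2003).

The measure $P(\cdot,0)$ is unchanged, and the mediators remain independent, with laws $q_1=\tau_1+c\bar\mu\Delta_1$ and $q_2=\tau_2+\bar\mu\Delta_2/c$. Take $g_i(\cdot,0)=1$, and let $g_i(\cdot,1)$ be the density of the new law of $M_i$ given $Y=1$ with respect to the old. This density tends uniformly to one as $c\to1$. Independence given $Y=1$ yields $E(g_i\mid M_{-i},Y)=1$. By Lemma 1, $Q$ is equivalent to $P$ for $c$ near one.

We have $\int f_i\,d(\tau_i+\Delta_i)=Ef_i^2/Ef_i>Ef_i$, so $b_i=\bar\mu\int f_i\,d\Delta_i>0$. In particular $\Delta_i\ne0$. The odds of $Y$ given $M$ are multiplied by $g_1(\cdot,1)g_2(\cdot,1)$, which is nonconstant for $c\ne1$. So $\mu$ is not identified.

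If $\mu^1=\mu^0$ and only the control arm is changed, then $\psi_{[d]}=(a_1+cb_1)(a_2+b_2/c)$, where $a_i=\int f_i\,d\tau_i>0$. This is strictly convex in $c$, so the NDE is not identified. ∎

*Theorem 5(b).* Choose $h(m_1)\not\equiv0$, supported on the two atoms, with $E\{h(M_1)1(Y=y_0)\}=0$. Put $g_1=1+c\,h(m_1)1(y=y_0)$ and $g_j=1$ for $j\ne1$. The function $h(M_1)P(Y=y_0\mid M)$ depends on $M_1$ alone and has mean zero. Hence $E(g_1\mid M_{-1},Y)=1$, and reweighting by $g_1$ keeps the mediators independent. For small $c\ne0$, Lemma 1 gives an equivalent law. It multiplies the odds of $Y=y_0$ given $M$ by $1+c\,h(M_1)$. ∎

### S5. Proof of Theorem 6

We first show that the linearization of (S1) is injective.

**Lemma 3.** *Under the conditions of Theorem 6, let $z_i(m_i)$ be bounded functions with $\sum_{i\in S}(\mu_S-\mu_i)z_i=0$ almost surely for all $S$. Then every $z_i$ is zero almost surely.*

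*Proof.* It suffices to prove that $Z=\sum_iz_i$ is zero. Independence then makes each $z_i$ constant, and the equation for $S=[d]$ gives $\sum_iz_i\mu_i=0$. Taking variances gives $\sum_iz_i^2\operatorname{var}(\mu_i)=0$.

Suppose first that at most two of the $z_i$ are nonzero, and choose $l$ with $z_l=0$. Take variances given $M_{-l}$ in $\mu Z=\sum_i\mu_iz_i$. This gives $Z^2\operatorname{var}(\mu\mid M_{-l})=0$, so $Z=0$.

Now suppose that at least three are nonzero. Use $\sigma_i$ from Lemma 2, with $z_i=\mu_iz_i=0$ at $*$. For each nonzero $z_i$ and complex $\zeta$ of large modulus, put
$$
\Phi_i(\zeta)=\int\frac{\mu_iz_i}{z_i+\zeta}\,d\sigma_i\Big/\int\frac{1}{z_i+\zeta}\,d\sigma_i .
$$
The coefficient of $\zeta^{-3}$ in the denominator is $Ez_i^2>0$, so $\Phi_i$ is meromorphic at infinity.

Take distinct $i,j,l$ with $z_i,z_j,z_l$ nonzero. Define $G$ as in Lemma 2, now with $(a,b)=(0,0)$ or $(a,b)=(z_l,\mu_lz_l)$ at a fixed $m_l$. The hypothesis gives
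$$
G\cdot(a+z_i+z_j)=b+\mu_iz_i+\mu_jz_j .
$$
Divide by $(z_i+\zeta)(z_j+a-\zeta)$, whose two factors sum to $a+z_i+z_j$, and integrate against $\sigma_i\otimes\sigma_j$. By (S2),
$$
b+\Phi_i(\zeta)+\Phi_j(a-\zeta)=0 .
$$
Comparing the two choices of $(a,b)$ gives $\Phi_j(\zeta+z_l)=\Phi_j(\zeta)-\mu_lz_l$ for almost every $m_l$. So $\Phi_j'$ has a nonzero real period. It also has a limit at infinity in the Riemann sphere, and must therefore be a constant, say $-\theta$. The relation $\Phi_i(\zeta)=-\Phi_j(-\zeta)$ shows that $\theta$ does not depend on the index. Thus $\mu_lz_l=\theta z_l$ for every $l$, and $(\mu-\theta)Z=0$.

For almost every $m_{-i}$, we have $\mu(\cdot,m_{-i})\ne\theta$ on a set of positive $p_i$-measure, and $Z=0$ almost everywhere on that set. Hence $-\sum_{j\ne i}z_j$ lies almost surely between the essential infimum and supremum of $z_i$. Let $\ell_i$ be the length of this interval. By independence, $\sum_{j\ne i}\ell_j\le\ell_i$ for every $i$. Summing over $i$ and using $d\ge3$ gives $\ell_i=0$ for all $i$. So $Z$ is constant, and it vanishes with positive probability. ∎

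*Proof of Theorem 6.* The norms of $L^2(\bigotimes_i\lambda_i)$ and $L^2(\bigotimes_ip_i)$ are equivalent, and we use the latter. The norm of a family of functions is the sum of their norms. Let $\mathcal B$ be the set of $s=(s_1,\dots,s_d)$ with $\varepsilon^2\le1+s_i(m_i)\le\varepsilon^{-2}$. With $\rho_i=1+s_i$ and $w_i=1+\mu_is_i$, the residual of (S1) is
$$
e_S(s)=\mu_S(\rho_S-1)-(w_S-1)=\sum_{\emptyset\ne A\subseteq S}\Big(\mu_S-\prod_{j\in A}\mu_j\Big)s_A .\tag{S11}
$$
We claim that
$$
\|s\|\le C\|e(s)\|\qquad\text{for all }s\in\mathcal B.\tag{S12}
$$

Multiply $e_{[d]}(s)$ by $\mu-\mu_i$ and condition on $M_i$:
$$
E\{(\mu-\mu_i)e_{[d]}(s)\mid M_i\}=V_is_i+\sum_{A\ne\emptyset,\{i\}}s_{A\cap\{i\}}\,K_{i,A}s_{A\setminus\{i\}}.\tag{S13}
$$
Here $V_i=\operatorname{var}(\mu\mid M_i)\ge\varepsilon$, and $K_{i,A}f=E\{(\mu-\mu_i)(\mu-\prod_{j\in A}\mu_j)f(M_{A\setminus\{i\}})\mid M_i\}$. Each $K_{i,A}$ is an integral operator with bounded kernel. It is therefore compact on $L^2$ and maps $L^2$ into $L^\infty$.

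Suppose that (S12) fails, and take nonzero $s^n\in\mathcal B$ with $\|e(s^n)\|/\|s^n\|\to0$. As $\mathcal B$ is bounded, $e(s^n)\to0$. Along a subsequence, $s^n$ converges weakly to some $s\in\mathcal B$. By independence, the products $s^n_A$ converge weakly to $s_A$, as one sees by testing against product functions. Hence $e(s)=0$. No $\mu_i$ is constant, so (S8) gives $s=0$. Compactness and (S13) then give $\|s^n\|\to0$.

Put $z^n=s^n/\|s^n\|$. For $|A|\ge2$ we have $\|s_A^n\|=\prod_{j\in A}\|s_j^n\|=o(\|s^n\|)$. Dividing (S11) and (S13) by $\|s^n\|$ therefore gives, in $L^2$,
$$
\sum_{i\in S}(\mu_S-\mu_i)z_i^n\to0,\qquad V_iz_i^n+\sum_{j\ne i}K_{i,\{j\}}z_j^n\to0 .
$$
Pass to a weakly convergent subsequence with limit $z$. The second relation shows that the convergence is strong and that $z$ is bounded. Thus $\|z\|=1$. The first relation and Lemma 3 give $z=0$. This contradiction proves (S12).

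Let $L$ be the loss $\hat L$ computed with the true $\Lambda_S$. For $\varepsilon\le u_i\le1-\varepsilon$, (S6) defines an element $s\in\mathcal B$, with $|u_i-\mu_i|=\mu_i(1-u_i)|s_i|$ and $w_i\le1/\varepsilon$. By (S7), the residual of (3.3) is $e_S(s)/w_S$. Hence (S12) gives $\sum_i\|u_i-\mu_i\|\le CL(u)$.

Let $\Delta$ be the sum of the estimation errors in the theorem. Then $|\hat L-L|\le\Delta$ and $L(\mu_1,\dots,\mu_d)=0$, so $L(\hat u)\le2\Delta+\delta$. Finally, $\Lambda_{[d]}\le\varepsilon^{-d}$ gives $\|\hat\mu-\mu\|\le\Delta+\varepsilon^{-d}\sum_i\|\hat u_i-\mu_i\|$. ∎

### S6. Proof of Theorem 7

*The constant in (S12) is uniform over $\mathcal P$.* Use Lebesgue norms, and suppose that the best constants diverge along a sequence $P_n\in\mathcal P$. Pass to a subsequence along which the regressions converge uniformly and the mediator densities converge weak-$*$ in $L^\infty$. By equicontinuity, all the $\mu_S$ and the conditional variances converge uniformly. The limiting law of $(M,Y)$ thus satisfies the conditions of Theorem 6, and it has some constant $C_0$ in (S12).

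The coefficients in (S11) converge uniformly. So the residual maps of $P_n$ and of the limit differ by $o(1)\|s\|$, uniformly on $\mathcal B$. Then $2C_0$ is a valid constant for all large $n$, a contradiction.

*Estimating the ratios.* We use the standard reduction of a density ratio to a binary regression (Qin, 1998). Fix $S$ and $y$. Split the sample into $\lfloor n/d\rfloor$ groups of $d$ records, and draw an independent fair bit $Z$ for each group.

- If $Z=1$, keep the group when its first record has $Y=y$ and $R_i=1$ for all $i\in S$. Let $W$ be that record's $M_S$.
- If $Z=0$, keep the group when, for each $i\in S$, its $i$th record has $Y=y$ and $R_i=1$. Let $W_i$ be that record's $M_i$.

Given their number $N$, the retained pairs $(W,Z)$ are independent. Their law is proportional to $F_S(\cdot,y)$ on $\{Z=1\}$ and to $\bigotimes_{i\in S}F_i(\cdot,y)$ on $\{Z=0\}$, with the same factor. Hence
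$$
\eta(W):=P(Z=1\mid W)=\frac{\Lambda_S(W,y)}{1+\Lambda_S(W,y)} .
$$
By (3.2), $\eta$ is a fixed smooth function of $\mu_S$ and the $\mu_i$, so it lies in a fixed $\beta$-Hölder ball. The density of $W$ is bounded above and below. Each group is kept with probability at least $\varepsilon^{d+1}/2$, so $N\ge cn$ outside an event of exponentially small probability.

For a binary response with a regression in a $\beta$-Hölder ball and a design density bounded above and below on $[0,1]^{k'}$, Audibert and Tsybakov (2007, Theorem 3.2) give a local polynomial estimator with
$$
P\{|\hat\eta(w)-\eta(w)|\ge a\}\le C_1\exp(-C_2N^{2\beta/(2\beta+k')}a^2)
$$
for all $a>0$ and almost every $w$, uniformly over the class. No smoothness of the design is required. Here $k'\le k$, so integration gives $E\|\hat\eta-\eta\|^2\le Cn^{-2\beta/(2\beta+k)}$.

Truncate $\hat\eta$ to $[0,1/(1+\varepsilon^d)]$ and put $\hat\Lambda_S(\cdot,y)=\hat\eta/(1-\hat\eta)$. This estimator has the same rate. To make $\hat u$ measurable, choose it as the first $\delta$-minimizer in a fixed countable dense set. Theorem 6 now gives the upper bound.

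*Lower bound.* Take uniform mediators, $\pi_i\equiv1$, and $\mu^\circ(m)=1/2+(2d)^{-1}\sum_i(m_{i1}-1/2)$, where $m_{i1}$ is the first coordinate of $m_i$. Then $1/4\le\mu^\circ\le3/4$, and both variances in Theorem 6 equal $1/(48d^2)>\varepsilon$.

Partition the cube into cells of side $h=1/\lceil n^{1/(2\beta+k)}\rceil$. In each cell, add or subtract a rescaled copy of a fixed smooth bump, of height $ch^\beta$. For small $c$, all the resulting laws lie in $\mathcal P$. Changing one sign changes the regression by a squared distance of order $c^2h^{2\beta+k}$. It changes the law of the sample by a Kullback–Leibler divergence of order $c^2nh^{2\beta+k}\le c^2$. There are $h^{-k}$ cells, so Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a constant times $h^{2\beta}$. ∎
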